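\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\Risk}{\mathcal R}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\Large\bfseries Fairness for Every Head: Total-Variation Convergence of Representations Learned by Distance-Covariance Regularization}
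\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Fair representations are often trained with a kernel penalty such as distance covariance, MMD or HSIC. A small penalty restrains only smooth downstream heads, and it is compatible with a representation that reveals the sensitive attribute exactly. We prove that minimizers of the penalized objective are much fairer than their penalty value certifies. Suppose that the training head is a smooth embedding and that the regression function has a conditional density. As the penalty weight grows, the law of the minimizing representation converges in total variation to that of the optimal exactly fair one, so disparity vanishes uniformly over \emph{all measurable heads}. The theorem holds in every dimension, for every translation-invariant Lipschitz characteristic kernel, for independence and separation, and with a jointly trained head. It assumes neither smoothness of the data nor identifiability. For smooth kernels we obtain a deterministic estimator that attains this guarantee and the optimal fair risk, without injected noise or density estimation. Counterexamples show that the conclusion can fail at every penalty weight if the density is absent or if the representation has one coordinate that the head ignores.
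\end{abstract}

\section{Introduction}

A fair representation is meant to be handed to someone else, who may fit any predictor to it. The guarantee that matters is therefore closeness of the group-conditional laws in total variation. That distance is hard to estimate and to optimize, so many methods penalize a kernel statistic instead. Kernel statistics measure only weak closeness. Two groups can be interleaved on a fine scale, with a negligible penalty and disjoint supports.

Deep Fair Learning \citep{shi2025} brings this gap into focus. It trains an encoder and a head together under a distance-covariance penalty, and asks what this implies for heads fitted later. Its authors bound the disparity of heads in a ball of the distance-kernel RKHS. For hard decisions, their bound contains an approximation term that is left uncontrolled. Their experiments show that much of the fairness survives retraining with heads that the bound does not address.

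No inequality between the penalty and total variation can close this gap. However, a trained representation is not an arbitrary one with a small penalty, because it also minimizes a predictive loss. We ask whether optimality itself rules out fine-scale leakage. We show that it does when the representation is no wider than the tasks it is trained for and the data have a density.

The mechanism is a second-order condition. Adding independent noise to a representation cannot increase a translation-invariant penalty. At a minimizer, this bounds the expected trace of the inverse Jacobian of the encoder. That functional is strictly convex, and the exactly fair optimum meets the bound with equality. No room remains for oscillation, so the Jacobians converge, and the densities converge with them.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove that minimizers of kernel-penalized objectives become fair for all measurable heads at once, and that their laws converge in total variation to that of a unique fair optimum (Theorem~\ref{thm:main}).
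\item We reduce this conclusion to three scalar conditions. For smooth kernels they can be checked on held-out data, which yields a consistent estimator (Proposition~\ref{prop:crit} and Theorem~\ref{thm:sample}).
\item We show that the density and embedding assumptions cannot be dropped, and that no distribution-free rate exists (Propositions~\ref{prop:spare} and~\ref{prop:spheres}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Guarantees for heads fitted after the representation is frozen.}
\begin{tabular}{lll}
\toprule
\textbf{Work} & \textbf{Heads covered} & \textbf{Source of the guarantee}\\
\midrule
\citet{shi2025} & RKHS ball & small distance covariance\\
\citet{madras2018} & all & optimal adversary\\
\citet{gitiaux2021} & all & noise added to the output\\
\citet{balunovic2022} & all & known or estimated densities\\
\citet{jovanovic2023} & all & finitely many outputs\\
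\textbf{This paper} & all, asymptotically & optimality for a kernel objective\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

\paragraph{Kernel penalties and downstream reuse.}
MMD and HSIC penalties appear in \citet{louizos2016} and \citet{quadrianto2019}. Distance covariance \citep{szekely2007} belongs to the same family \citep{sejdinovic2013}. The downstream bounds of \citet{oneto2020} and \citet{shi2025} pass through the value of the penalty and therefore restrict the head. In experiments, the attribute often remains decodable after fairness training \citep{elazar2018,cerrato2024,parikh2026}. The other methods in the table reach all heads by changing the objective or the encoder. We know of no earlier guarantee for all heads that comes from minimizing a fixed kernel penalty.

\paragraph{Fairness and optimal transport.}
For squared loss and an observed attribute, the optimal exactly fair predictor is given by a Wasserstein barycenter \citep{agueh2011,chzhen2020,legouic2020}. \citet{divol2024} treat scalar predictions for two groups when the attribute is unobserved. \citet{generali2026} solve the corresponding relaxed problems with Wasserstein and total-variation penalties. \citet{carlier2022} prove convergence of regularized barycenters in Wasserstein distance, which does not control discontinuous heads.

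\paragraph{Ideas used in the proof.}
Our identity for the fair optimum extends the Hessian equality for barycenters of finitely many measures \citep{agueh2011,kim2017,ma2023}. Perturbing an interaction energy by diffusion is a known device; see \citet{boufadene2023}. The principle that strict convexity turns weak convergence into strong convergence is due to \citet{visintin1984}. \citet{dephilippis2013} prove strong convergence of Hessians of transport potentials when both marginals converge strongly. In our problem, strong convergence of the output law is the conclusion.

\section{Fair representation learning with kernel penalties}

Let $X$ be the input, $Y$ a label and $Z$ a sensitive attribute. Both $Y$ and $Z$ take finitely many values, and each pair $(y,z)$ has positive probability. An \emph{encoder} is a Markov kernel from $X$ to $\R^p$ whose output $R$ has a finite second moment. We identify it with $R$.

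\subsection{Fairness for every head}

For the independence criterion, set
\[
\Gap(R)=\sup_{h}\ \max_{z,z'}\ \big|\E[h(R)\mid Z=z]-\E[h(R)\mid Z=z']\big|,
\]
where $h$ ranges over all measurable maps $\R^p\to[0,1]$. This is the largest total-variation distance between two groups. For separation, we also condition on $Y=y$ and maximize over $y$. We call $R$ \emph{exactly fair} if $\Gap(R)=0$.

\subsection{Measuring dependence}

Let $k:\R^p\to\R$ be even and Lipschitz, and put $\En(\nu)=\iint k(r-r')\,d\nu(r)\,d\nu(r')$. Throughout, $k$ is \emph{characteristic}: $\En(\nu)>0$ for every nonzero signed measure with total mass zero and finite first moment. Examples are $-|r|$, its smoothed version $-(|r|^2+\varepsilon^2)^{1/2}$, and the Gaussian and Laplace kernels.

Let $\phi=(\phi_1,\dots,\phi_J)$ be a vector of functions of $(Y,Z)$. For independence, they span the centered functions of $Z$. For separation, they span the functions with mean zero given $Y$. Define
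\[
\nu_j=\E\big[\phi_j(Y,Z)\,\mathbf 1\{R\in\cdot\}\big],\qquad \Pen(R)=\sum_{j=1}^J\En(\nu_j).
\]
Then $\Pen(R)=0$ if and only if $R$ is exactly fair.

To recover squared distance covariance, take $k(r)=-|r|$ and factor the negative of the doubly centered distance matrix of $Z$ as $\sum_j\phi_j(z)\phi_j(z')$. Doing this within each class gives the class-conditional penalty of \citet{shi2025}. Squared MMD and HSIC have the same form.

\subsection{Joint learning of encoder and head}

Let $T\in\R^N$ be a bounded training target and $f:\R^p\to\R^N$ a head. We use losses $\Phi(\theta)-T\cdot\theta$, where $\Phi$ is convex and $C^2$ with bounded Hessian. Cross-entropy for $K$ classes has this form with $N=K-1$. So do squared loss, reconstruction of backbone features, and sums of these over several tasks. The objective is
\begin{equation}\label{eq:obj}
\begin{aligned}
\mathcal L_\lambda(R,f)&=\Risk_f(R)+\lambda\Pen(R),\\
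\Risk_f(R)&=\E\big[\Phi(f(R))-T\cdot f(R)+\tfrac\tau2|R|^2\big].
\end{aligned}
\end{equation}
Here $\tau>0$, and $\tau=0$ is also allowed for squared loss. With $k(r)=-|r|$, this is the objective of \citet{shi2025} with their label-dependence weight $\mu$ equal to zero and a ridge term in place of clipping.

The data enter only through the bounded vectors
\[
\xi=\E[T\mid X],\qquad s=\E[\phi(Y,Z)\mid X].
\]
Indeed $\E s=0$, $\nu=\E[s\mathbf 1\{R\in\cdot\}]$ and $\Risk_f(R)=\E\,c_f(\xi,R)$, where
\[
c_f(\xi,r)=\Phi(f(r))-\xi\cdot f(r)+\tfrac\tau2|r|^2 .
\]
Exact fairness means $\E[s\mid R]=0$.

\section{Theoretical analysis}

\subsection{Fairness inheritance for all measurable heads}

\begin{assumption}[Embedded heads]\label{asm:head}
The class $\F$ of training heads is compact in $C^2_{\rm loc}(\R^p;\R^N)$. For some $L$, every $f\in\F$ satisfies $\|Df\|\le L$, $\|D^2f\|\le L$ and $|f(r)-f(r')|\ge|r-r'|/L$.
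\end{assumption}

This covers affine heads with bounded parameters and singular values bounded below, as well as nonlinear heads. It forces $p\le N$. It places no restriction on the heads fitted afterwards.

\begin{assumption}[Conditional density]\label{asm:dens}
Given $s$, the vector $\xi$ has a Lebesgue density on $\R^N$.
\end{assumption}

The density may be discontinuous or unbounded, and its support is arbitrary. Two cases are of particular interest.

First, suppose that the encoder sees $Z$ and the criterion is independence. The assumption then says that $\xi$ has a density within each group.

Second, consider classification when the encoder does not see $Z$. For either criterion, the assumption holds if the posterior vector $(\Pb(Y=y,Z=z\mid X))_{y,z}$ has a density on the simplex. This is because $\xi$ and a basis of the coordinates of $s$ are independent linear functions of that vector. Gaussian features with a common covariance and affinely independent cell means give an example.

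Write $\Risk^\star$ for the infimum of $\Risk_f(R)$ over $f\in\F$ and exactly fair $R$.

\begin{theorem}[Fairness for every head]\label{thm:main}
Let Assumptions~\ref{asm:head} and~\ref{asm:dens} hold. For $f\in\F$ and $\lambda>0$, the objective $\mathcal L_\lambda(\cdot,f)$ has a unique minimizer $R_{\lambda,f}$. The risk $\Risk_f$ has a unique minimizer $R_f^\star$ among exactly fair encoders. Both are deterministic, and the following hold.
\begin{enumerate}
\item[(i)] $\displaystyle\lim_{\lambda\to\infty}\ \sup_{f\in\F}\ \Gap(R_{\lambda,f})=0$.
\item[(ii)] Let $\lambda_n\to\infty$, $f_n\to f$ in $\F$, and $R_n=R_{\lambda_n,f_n}$. Then $R_n\to R_f^\star$ in probability and $\Risk_{f_n}(R_n)\to\Risk_f(R_f^\star)$. For every finite-valued random variable $W$, the law of $(W,R_n)$ converges in total variation to the law of $(W,R_f^\star)$.
\item[(iii)] If in addition each pair $(R_n,f_n)$ minimizes $\mathcal L_{\lambda_n}$ jointly, then $\Risk_f(R_f^\star)=\Risk^\star$.
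\end{enumerate}
\end{theorem}

Part (i) covers hard thresholds, trees, networks of any size, and heads designed to recover $Z$. It is uniform in the training head, so it applies to joint training.

Part (ii) concerns utility as well as fairness. Take $W$ to be the label of a new task, with any bounded loss. Uniformly over heads, the risk on the penalized representation approaches the risk on the ideal fair one.

\subsection{From optimality to total variation}

Let $u:\R^p\to\R^J$ be bounded and continuous. We consider encoders of the form
\begin{equation}\label{eq:argmin}
R\in\argmin_{r\in\R^p}\ \{c_f(\xi,r)+s\cdot u(r)\}.
\end{equation}
Under our assumptions the minimizer is almost surely unique. The encoder $R_{\lambda,f}$ has this form with $u=2\lambda\,k*\nu$ (Lemma~\ref{lem:point}). Define the discrete Laplacian
\[
\delta_tu(r)=t^{-2}\sum_{i=1}^p\{u(r+te_i)+u(r-te_i)-2u(r)\}.
\]

\begin{proposition}[Three sufficient conditions]\label{prop:crit}
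Let Assumptions~\ref{asm:head} and~\ref{asm:dens} hold. Let $f_n\to f$ in $\F$, and let $R_n$ be given by \eqref{eq:argmin} for $(f_n,u_n)$. Suppose that
\begin{align}
&\Pen(R_n)\to0,\tag{C1}\\
&\liminf_n\ \E[s\cdot u_n(R_n)]\ge0,\tag{C2}\\
&\limsup_n\ \liminf_{t\downarrow0}\ \E[s\cdot\delta_tu_n(R_n)]\le0.\tag{C3}
\end{align}
Then $R_f^\star$ exists, is unique and is deterministic. All conclusions of Theorem~\ref{thm:main}(ii) hold, and $\Gap(R_n)\to0$.
\end{proposition}

Conditions (C1) and (C2) give weak convergence to the fair optimum. Condition (C3) supplies the upgrade to total variation.

The argument is easiest to see for squared loss with $f$ the identity and $\tau=0$. Let $M_n$ and $M$ be the Jacobians of $R_n$ and $R_f^\star$ with respect to $\xi$. We prove that
\[
\E\tr M^{-1}\le\liminf_n\E\tr M_n^{-1}\le\limsup_n\E\tr M_n^{-1}\le p=\E\tr M^{-1}.
\]
The first inequality is lower semicontinuity, the last comes from (C3), and the equality comes from exact fairness. Strict convexity of $M\mapsto\tr M^{-1}$ then forces $M_n\to M$. Appendices~\ref{app:lem} and~\ref{app:main} carry this out in general, without assuming any regularity of the encoders.

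\subsection{Learning from a sample}

Suppose now that $(\xi,s)$ is a known function of the input. This holds for attribute erasure, where $T$ is a vector of frozen features or scores, the encoder sees $Z$, and the group proportions are known. Suppose also that $k$ is $C^2$ with bounded second derivatives, as are the Gaussian kernel and $-(|r|^2+\varepsilon^2)^{1/2}$.

Take independent training and validation samples of size $n$. Let $\bar s$ be the training mean of $s$. For each integer $1\le\lambda\le n^{1/4}$, proceed as follows.
\begin{enumerate}
\item Minimize \eqref{eq:obj} over randomized encoders and $f\in\F$, under the empirical law of $(\xi_i,s_i-\bar s)$. Let $\hat L_\lambda$ be the minimum, $\hat f_\lambda$ the head, and $\hat\nu$ the resulting signed measure. Put $\hat u_\lambda=2\lambda\,k*\hat\nu$.
\item Define the deterministic encoder $\hat R_\lambda$ on new inputs by \eqref{eq:argmin}, using $(\hat f_\lambda,\hat u_\lambda)$.
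\item On the validation sample, estimate the four quantities
\[
\Pen(\hat R_\lambda),\quad -\E[s\cdot\hat u_\lambda(\hat R_\lambda)],\quad \E[s\cdot\Delta\hat u_\lambda(\hat R_\lambda)],\quad \Risk_{\hat f_\lambda}(\hat R_\lambda)-\hat L_\lambda.
\]
Use the order-two $U$-statistic for the first and sample means for the others. Accept $\lambda$ if all four estimates are at most $\lambda^{-1/2}$.
\end{enumerate}
Let $(\hat R,\hat f)$ correspond to the largest accepted $\lambda$, or to $\lambda=1$ if none is accepted. Population quantities are evaluated with the samples held fixed.

\begin{theorem}[Consistency for every head]\label{thm:sample}
In this setting, under Assumptions~\ref{asm:head} and~\ref{asm:dens}, almost surely
\[
\Gap(\hat R)\to0\qquad\text{and}\qquad \Risk_{\hat f}(\hat R)\to\Risk^\star .
\]
\end{theorem}

The procedure uses no information about the density, and its kernel does not change with $n$.

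\begin{remark}[Excess risk is not enough]
For binary $Z$ under independence, any encoder can be altered to store the sign of $s$ in a remote digit of its output. This changes the objective arbitrarily little and restores the full gap of the input. A bound on excess risk therefore cannot imply Theorem~\ref{thm:sample}. The form \eqref{eq:argmin}, together with (C1)--(C3), excludes this behavior.
\end{remark}

\section{What drives fairness inheritance?}

In this section $Z$ is binary and the criterion is independence. The first result shows that a single unused coordinate can reverse Theorem~\ref{thm:main}.

\begin{proposition}[One spare coordinate]\label{prop:spare}
Let Assumptions~\ref{asm:head} and~\ref{asm:dens} hold and fix $f\in\F$. Suppose that the unconstrained minimizer of $\Risk_f$ is not exactly fair. Let the encoder output $(R,R_0)\in\R^p\times[-1,1]$, where the risk depends only on $R$ and the penalty uses a Gaussian kernel on $\R^{p+1}$. Then, for every $\lambda>0$, every minimizer satisfies $\Gap(R,R_0)=\Gap(X)$.
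\end{proposition}

The minimizer therefore erases nothing, however small its penalty. The second result concerns distance covariance itself.

\begin{proposition}[The role of the density]\label{prop:spheres}
Take $p=N=3$, $k(r)=-|r|$, squared loss, $\tau=0$, $f$ the identity, and $X=(T,Z)$.
\begin{enumerate}
\item[(i)] Let $Z=\pm1$ be equiprobable. Let $T$ be uniform on the centered sphere of radius $6/5$ when $Z=1$, and of radius $1$ when $Z=-1$. For every $\lambda>0$, the minimizer is unique and has $\Gap=1$.
\item[(ii)] For every $\lambda>0$, there are smooth, compactly supported group densities of $T$ for which the minimizer has $\Gap=1$.
\end{enumerate}
\end{proposition}

Thus Assumption~\ref{asm:dens} cannot be omitted, and Theorem~\ref{thm:main}(i) has no rate that is uniform over distributions.

\section{Conclusion}

For heads that embed the representation and data with a conditional density, minimizing a kernel objective yields asymptotic fairness for every downstream predictor. The guarantee comes from optimality and cannot be read off the value of the penalty.

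The results are asymptotic, and they concern exact minimizers and the estimator of Theorem~\ref{thm:sample}. They do not analyze stochastic gradient descent. They also do not cover the experimental configuration of \citet{shi2025}, which has $\mu=1$, clipping and $p>N$. Proposition~\ref{prop:spare} shows that excess width is a real obstacle for the Gaussian kernel; we have not proved its analogue for distance covariance. Continuous attributes remain open, as does separation when the encoder sees $Z$, where Assumption~\ref{asm:dens} fails for classification.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}

\section{Preliminary lemmas}\label{app:lem}

We use two classical results.

\emph{Alexandrov's theorem} \citep[Theorem 14.25]{villani2009}. At almost every point of its domain, a convex function has a second-order expansion and its gradient has the corresponding first-order expansion. The resulting Hessian is the density of the absolutely continuous part of the distributional Hessian, which is a positive semidefinite matrix measure.

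\emph{Change of variables} \citep[Lemma 5.5.3]{ags2008}. Let $g$ be injective and approximately differentiable, with invertible derivative, on a Borel subset of $\R^p$ that carries the measure $w(\zeta)\,d\zeta$. Then the image measure has a density $v$, and $v(g(\zeta))=w(\zeta)/|\det Dg(\zeta)|$ for $w$-almost every $\zeta$.

Constants $C$ never depend on $\lambda$, $n$ or $f\in\F$. For $\xi$ in a bounded set, Assumption~\ref{asm:head} gives
\begin{equation}\label{eq:growth}
C^{-1}|r|^2-C\le c_f(\xi,r)\le C(1+|r|^2),\qquad \|D_r^2c_f(\xi,r)\|\le C(1+|r|).
\end{equation}
For bounded continuous $u$, define
\[
\psi(\xi,s)=\sup_r\{-c_f(\xi,r)-s\cdot u(r)\},\qquad S(\xi,r)=c_f(\xi,r)+s\cdot u(r)+\psi(\xi,s).
\]
The function $\psi$ is finite and convex, and the \emph{slack} $S$ is nonnegative. We often suppress $s$. Since $c_f$ is affine in $\xi$,
\begin{equation}\label{eq:slack}
S(\xi,r)=S(\xi',r)+\psi(\xi)-\psi(\xi')+(\xi'-\xi)\cdot f(r).
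\end{equation}
Hence $S(\xi,r)=0$ implies $f(r)\in\partial_\xi\psi(\xi,s)$. Under Assumption~\ref{asm:dens}, $\psi(\cdot,s)$ is almost surely differentiable at $\xi$. As $f$ is injective, \eqref{eq:argmin} then determines $R$ almost surely, and $f(R)=\nabla_\xi\psi$.

\begin{lemma}[Pointwise form]\label{lem:point}
Let $(\xi,s)$ be bounded with $\E s=0$; no density is needed. Minimizers of $\mathcal L_\lambda(\cdot,f)$ exist. An encoder is a minimizer if and only if it satisfies \eqref{eq:argmin} almost surely with $u=2\lambda\,k*\nu$. All minimizers have the same $u$, and they satisfy
\[
\E|R|^2+\lambda\Pen(R)\le C,\qquad \|u\|_\infty\le C\lambda .
\]
\end{lemma}

\begin{proof}
Any encoder that does at least as well as $R=0$ satisfies the first bound, by \eqref{eq:growth}. Along a minimizing sequence, the laws of $(\xi,s,R)$ are therefore tight and $|R|$ is uniformly integrable. Under weak convergence of such laws, $\Pen$ is continuous and the risk is lower semicontinuous. This gives existence.

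Since $\nu$ has mass zero and $k$ is Lipschitz, $|u(r)|=2\lambda|\int\{k(r-r')-k(r)\}\,d\nu(r')|\le C\lambda\,\E|R|$.

Let $R_t$ equal another encoder $R'$ with probability $t$, and $R$ otherwise. Then
\[
\mathcal L_\lambda(R_t,f)-\mathcal L_\lambda(R,f)=t\,\E[S(\xi,R')-S(\xi,R)]+\lambda t^2\sum_j\En(\nu_j'-\nu_j).
\]
For necessity, let $R'$ be a measurable selection from \eqref{eq:argmin} and send $t\downarrow0$. Taking $t=1$ gives sufficiency, and also shows that all minimizers have the same $\nu$.
\end{proof}

For a positive semidefinite $N\times N$ matrix $A$ and $N\times p$ matrices $B,V$, put
\[
I_V(A,B)=2\tr(V^\top B)-\tr(V^\top AV),\qquad I(A,B)=\sup_VI_V(A,B)\ge0 .
\]
If $B$ has rank $p$ and $A=BMB^\top$, then $I(A,B)=\tr M^{-1}$. We read this as $+\infty$ when $M$ is singular.

The next lemma uses \emph{slices}. For a set $\alpha$ of $p$ coordinates, an $\alpha$-slice is obtained by fixing $s$ and the coordinates of $\xi$ outside $\alpha$. By Assumption~\ref{asm:dens}, the conditional law on almost every slice has a density on $\R^p$. We write $B_\alpha$ for the corresponding $p\times p$ submatrix of $B$.

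\begin{lemma}[Jacobians]\label{lem:jac}
Let $\psi$ be Borel and convex in $\xi$, and let $R=g(\xi,s)$ satisfy $f(R)=\nabla_\xi\psi$ almost surely. Put $A=D_\xi^2\psi$ and $B=Df(R)$. After a null set is discarded, the following hold.
\begin{enumerate}
\item[(i)] $A=BMB^\top$ for a unique $p\times p$ matrix $M\succeq0$. With $s$ fixed,
\begin{equation}\label{eq:dg}
g(\xi+d)-g(\xi)=MB^\top d+o(|d|).
\end{equation}
\item[(ii)] Within an $\alpha$-slice, restrict $g$ to the set where $M$ and $B_\alpha$ are invertible. There, $g(\xi')\to g(\xi)$ implies $\xi'\to\xi$, and $g$ is injective. The image of any measure $w(\zeta)\,d\zeta$ on this set has a density $v$ with
\begin{equation}\label{eq:cov}
v(g(\zeta))=w(\zeta)/|\det(MB_\alpha^\top)|.
\end{equation}
\item[(iii)] If $M\succ0$ almost surely, then $R$ has a Lebesgue density.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $s$. Let $\Sigma$ be the set where $\psi$ is twice differentiable and $f\circ g=\nabla\psi$. For $\xi,\xi+d\in\Sigma$, put $h=g(\xi+d)-g(\xi)$. Then $f(g(\xi)+h)-f(g(\xi))=Ad+o(|d|)$. The lower Lipschitz bound on $f$ gives $h=O(|d|)$, so $Bh=Ad+o(|d|)$.

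At a density point of $\Sigma$, it follows that the range of $A$ lies in that of $B$. Since $A$ is symmetric and $B$ has rank $p$, we obtain (i).

The restriction $\varphi$ of $\psi$ to a slice has gradient $f_\alpha\circ g$ and Hessian $B_\alpha MB_\alpha^\top$. At a point $\zeta$ where this Hessian is positive definite, convexity gives, for some $a,b>0$,
\[
|\nabla\varphi(\zeta')-\nabla\varphi(\zeta)|\ge\frac{\varphi(\zeta')-\varphi(\zeta)-\nabla\varphi(\zeta)\cdot(\zeta'-\zeta)}{|\zeta'-\zeta|}\ge a\min\{|\zeta'-\zeta|,b\}.
\]
This proves the first two claims of (ii). Formula \eqref{eq:cov} follows from \eqref{eq:dg} and change of variables. Some $B_\alpha$ is always invertible, which gives (iii).
\end{proof}

\begin{lemma}[Curvature inequality]\label{lem:curv}
If $R$ is given by \eqref{eq:argmin}, then
\[
\E\tr M^{-1}\le\E\,\Delta_rc_f(\xi,R)+\liminf_{t\downarrow0}\E[s\cdot\delta_tu(R)].
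\]
\end{lemma}

\begin{proof}
Let $V$ have columns $v_i$. By \eqref{eq:slack} and $S\ge0$,
\[
S(\xi,R\pm te_i)\ge\psi(\xi)-\psi(\xi\pm tv_i)\pm tv_i\cdot f(R\pm te_i).
\]
Summing over both signs and over $i$ gives the lower bound $t^2I_V(A,B)+o(t^2)$. Since $S(\xi,R)=0$ and $V$ is arbitrary,
\begin{equation}\label{eq:pointcurv}
\tr M^{-1}\le\liminf_{t\downarrow0}\ \big\{\delta_tc_f(\xi,\cdot)(R)+s\cdot\delta_tu(R)\big\}\quad\text{a.s.}
\end{equation}
The expression in braces is a sum of slacks divided by $t^2$, so it is nonnegative. Apply Fatou's lemma, and use \eqref{eq:growth} for dominated convergence of the first term.
\end{proof}

\begin{lemma}[Semicontinuity and rigidity]\label{lem:rigid}
Let $Q$ be a probability measure on $\R^N$ with density $q$. Let $\psi_n,\psi$ be convex functions, finite $Q$-a.e., with Hessians $A_n,A$. Suppose that $\nabla\psi_n\to\nabla\psi$ and $B_n\to B$ hold $Q$-a.e., where the measurable fields $B_n$ are uniformly bounded.
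\begin{enumerate}
\item[(i)] $\liminf_n\int I(A_n,B_n)\,dQ\ge\int I(A,B)\,dQ$.
\item[(ii)] Suppose also that $A_n=B_nM_nB_n^\top$ and $A=BMB^\top$, with $B_n,B$ of rank $p$. If $\int\tr M_n^{-1}\,dQ\to\int\tr M^{-1}\,dQ<\infty$, then $M_n\to M$ in $Q$-probability.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to prove each claim along a further subsequence of an arbitrary subsequence.

Let $\Sigma$ be the set where the gradients exist and converge, and let $O$ be the interior of its convex hull. Then $Q(O)=1$. Given a compact subset of $O$, choose finitely many $\xi_i\in\Sigma$ whose convex hull contains an $\eta$-neighborhood of it. For $\xi$ in this compact set and $y\in\partial\psi_n(\xi)$, monotonicity gives
\[
\eta|y|\le\max_iy\cdot(\xi_i-\xi)\le\max_i\nabla\psi_n(\xi_i)\cdot(\xi_i-\xi).
\]
The right side is bounded in $n$. After subtracting constants and passing to a subsequence, $\psi_n$ therefore converges locally uniformly on $O$ to a convex function $\tilde\psi$. Its gradient equals $\nabla\psi$ $Q$-a.e. By Lebesgue's density theorem, its Hessian equals $A$ $Q$-a.e.

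Fix a measurable field $V$. By Lusin's theorem, there are compact sets $K\subset O$, with $Q(K)$ arbitrarily close to one, on which $V$ and $q$ are continuous. We may also take $K$ to be null for the singular part of $D^2\tilde\psi$. Extend $\sqrt q\,V$ from $K$ to a continuous field $\tilde V$.

Using distributional Hessians, the nonnegative measures $\tr(\tilde V^\top D^2\psi_n\tilde V)$ converge vaguely on $O$ to $\tr(\tilde V^\top D^2\tilde\psi\,\tilde V)$. They dominate their absolutely continuous parts, and the mass of a compact set is upper semicontinuous under vague convergence. Thus $\limsup_n\int_K\tr(V^\top A_nV)\,dQ\le\int_K\tr(V^\top AV)\,dQ$, and so
\begin{equation}\label{eq:lsc}
\liminf_n\int_KI_V(A_n,B_n)\,dQ\ge\int_KI_V(A,B)\,dQ .
\end{equation}

For (i), take $V=(A+\varepsilon\,\mathrm{Id})^{-1}B$. Then $I_V(A,B)\ge\tr B^\top(A+\varepsilon\,\mathrm{Id})^{-1}B$, which increases to $I(A,B)$ as $\varepsilon\downarrow0$. Let $Q(K)\to1$ and then $\varepsilon\downarrow0$.

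For (ii), take $V=B(B^\top B)^{-1}M^{-1}$ and put $H_n=B_n^\top V$. Then $H_n\to M^{-1}$, $I_V(A,B)=\tr M^{-1}$, and
\[
\tr M_n^{-1}-I_V(A_n,B_n)=\|M_n^{-1/2}-M_n^{1/2}H_n\|_F^2 .
\]
By \eqref{eq:lsc}, the integral of the right side over $K$ has upper limit at most $\int_{K^c}\tr M^{-1}\,dQ$. Hence $M_n^{-1/2}-M_n^{1/2}H_n\to0$ in probability, and almost everywhere along a subsequence.

At a point of convergence, let $e$ be a unit eigenvector of $M_n$ with eigenvalue $m$. Then $|m^{-1/2}e-m^{1/2}H_n^\top e|\to0$. Since $H_n$ has an invertible limit, the eigenvalues of $M_n$ stay bounded. Multiplying by $M_n^{1/2}$ gives $M_nH_n\to\mathrm{Id}$, so $M_n\to M$.
\end{proof}

\section{Proofs of the population results}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
Write $c_n=c_{f_n}$ and $\Risk_n=\Risk_{f_n}(R_n)$. Let $\psi_n$ correspond to $(f_n,u_n)$. We may pass to subsequences freely, because the limit will be shown to be unique.

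\emph{Step 1: bounds.} Subtract a constant so that $u_n(0)=0$, and project $u_n$ onto the linear span of the support of $s$. Neither operation changes $R_n$ or the three conditions. Almost surely $\psi_n\ge-c_n(\xi,0)\ge-C$. By (C2),
\begin{equation}\label{eq:dualval}
\E\psi_n=-\Risk_n-\E[s\cdot u_n(R_n)]\le-\Risk_n+o(1).
\end{equation}
Together with \eqref{eq:growth}, this bounds $\E|R_n|^2$ and $\E\psi_n$.

Testing the supremum that defines $\psi_n$ at $0$ and at $r$ gives
\[
\psi_n\ge(s\cdot u_n(r))_--C(1+|r|^2).
\]
As $\E s=0$, the map $a\mapsto\E(s\cdot a)_-=\frac12\E|s\cdot a|$ is a norm on the span of the support of $s$. Therefore
\begin{equation}\label{eq:ubound}
|u_n(r)|\le C(1+|r|^2).
\end{equation}

\emph{Step 2: the limit and its multiplier.} Along a subsequence, $(\xi,s,R_n)$ converges in law to some $(\xi,s,R)$. By (C1) and uniform integrability, $R$ is exactly fair.

If $R'$ is any exactly fair encoder, then $\E[s\cdot u_n(R')]=0$, so $-\E\psi_n\le\Risk_{f_n}(R')$. Lower semicontinuity and \eqref{eq:dualval} now give
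\[
\Risk_f(R)\le\liminf_n\Risk_n\le\liminf_n(-\E\psi_n)\le\limsup_n(-\E\psi_n)\le\Risk_f(R').
\]
Thus $R$ is optimal among exactly fair encoders. Taking $R'=R$ and using \eqref{eq:dualval} again shows that both $\Risk_n$ and $-\E\psi_n$ tend to $\Risk_f(R)$.

Let $R'$ now be any optimal exactly fair encoder, with law $\rho$. By \eqref{eq:ubound}, the functions $u_n/(1+|r|^2)$ are bounded in $L^2(\rho)$. By Mazur's lemma, convex combinations of $u_n,u_{n+1},\dots$ converge pointwise to some $u$ on a Borel set $G$ with $\rho(G)=1$. The limit satisfies \eqref{eq:ubound}. Set $u=0$ outside $G$, and define
\[
\psi(\xi,s)=\sup_{r\in G}\{-c_f(\xi,r)-s\cdot u(r)\}.
\]
This function is convex and lower semicontinuous. It is at most the lower limit of the same convex combinations of the $\psi_n$. Fatou's lemma gives $\E\psi\le-\Risk_f(R')$.

Define the slack $S$ from $(f,u,\psi)$ as before. It satisfies \eqref{eq:slack} wherever $\psi$ is finite, and it is nonnegative for $r\in G$. Since $\E[s\cdot u(R')]=0$, we have $\E S(\xi,R')\le0$. Hence $S(\xi,R')=0$ almost surely.

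By \eqref{eq:slack} and Assumption~\ref{asm:dens}, $f(R')=\nabla_\xi\psi$ almost surely. So every optimal exactly fair encoder is a function of $(\xi,s)$. A mixture of two such encoders is again optimal and exactly fair, so the optimum is unique.

We henceforth write $R=R_f^\star=g(\xi,s)$ and keep its functions $u,\psi,S$. The joint laws converge to a law carried by a graph, and their first marginal is fixed. Therefore $R_n\to R$ in probability. Pass to a subsequence along which the convergence is almost sure.

\emph{Step 3: the curvature bound passes to the limit.} Let $M_n,B_n$ and $M,B$ be given by Lemma~\ref{lem:jac}. By \eqref{eq:growth}, the variables $\Delta_rc_n(\xi,R_n)$ are uniformly integrable. Lemma~\ref{lem:curv} and (C3) give
\begin{equation}\label{eq:upper}
\limsup_n\E\tr M_n^{-1}\le\E\,\Delta_rc_f(\xi,R)<\infty .
\end{equation}
Also $\nabla_\xi\psi_n=f_n(R_n)\to f(R)=\nabla_\xi\psi$ and $B_n\to B$ almost surely. Put
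\[
F_n(s)=\E[\tr M_n^{-1}\mid s],\qquad F(s)=\E[\tr M^{-1}\mid s].
\]
Lemma~\ref{lem:rigid}(i), applied conditionally on $s$, yields $\liminf_nF_n\ge F$ almost surely. By Fatou's lemma, $\E F<\infty$. In particular, $M\succ0$ almost surely.

\emph{Step 4: the fair optimum attains the bound.} We claim that
\begin{equation}\label{eq:equality}
\E\tr M^{-1}=\E\,\Delta_rc_f(\xi,R).
\end{equation}
Fix $\alpha$ and an $\alpha$-slice. Let $\Sigma$ be the set of points of the slice at which Lemma~\ref{lem:jac} applies, $M$ and $B_\alpha$ are invertible, and $S(\xi,g(\xi))=0$. For $\xi,\xi+d\in\Sigma$, put $h=g(\xi+d)-g(\xi)$. By \eqref{eq:slack} and Alexandrov's expansions,
\[
S(\xi,g(\xi)+h)=\psi(\xi)-\psi(\xi+d)+d\cdot\nabla\psi(\xi+d)=\tfrac12d^\top Ad+o(|d|^2).
\]
By Lemma~\ref{lem:jac}, $h\to0$ forces $d\to0$, and then $h=MB^\top d+o(|d|)$. Within the slice, $d\mapsto MB^\top d$ is invertible. Consequently
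\[
S(\xi,g(\xi)+h)=\tfrac12h^\top M^{-1}h+o(|h|^2)\qquad\text{as }h\to0\text{ with }g(\xi)+h\in g(\Sigma).
\]
The set $g(\Sigma)$ is Borel, being an injective Borel image. The image of the conditional law on $\Sigma$ is absolutely continuous. Hence $g(\xi)$ is a density point of $g(\Sigma)$ for almost every $\xi\in\Sigma$.

Say that a function $a$ has \emph{approximate Hessian} $H$ at $r$ if there is a polynomial $P$ of degree at most two, with Hessian $H$, such that $t^{-2}\{a(r+th)-P(th)\}\to0$ in Lebesgue measure on $\{|h|\le1\}$. Such a polynomial is unique.

Recall that $s\cdot u=S(\xi,\cdot)-c_f(\xi,\cdot)-\psi(\xi)$. We have therefore shown, on almost every slice, that $s\cdot u$ has approximate Hessian $M^{-1}-D_r^2c_f(\xi,R)$ at $R$. This is a Borel property of $(\xi,s)$, and some $B_\alpha$ is always invertible. By Fubini's theorem, the property holds almost surely.

For fixed $r$, the vectors $\sigma\in\R^J$ for which $\sigma\cdot u$ has an approximate Hessian at $r$ form a linear subspace. The trace of that Hessian is a linear functional $\Lambda_r(\sigma)$ on the subspace. Under the conditional law given $R=r$, we have
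\[
\tr M^{-1}-\Delta_rc_f(\xi,r)=\Lambda_r(s)\quad\text{a.s.}
\]
Exact fairness gives $\E[s\mid R=r]=0$, so the right side has conditional mean zero. This proves \eqref{eq:equality}.

\emph{Step 5: the Jacobians converge.} By \eqref{eq:upper} and \eqref{eq:equality}, $\limsup_n\E F_n\le\E F$. Since $\liminf_nF_n\ge F$, dominated convergence gives $\E(F-F_n)_+\to0$. Thus $F_n\to F$ in $L^1$, and almost surely along a subsequence.

Lemma~\ref{lem:rigid}(ii), applied conditionally on $s$, now shows that $M_n\to M$ in probability. Pass to a subsequence along which this convergence is almost sure.

\emph{Step 6: the densities converge.} Let $\chi(\xi,s)\in[0,1]$ be Borel. We show that
\begin{equation}\label{eq:tv}
\E[\chi\mathbf 1\{R_n\in\cdot\}]\longrightarrow\E[\chi\mathbf 1\{R\in\cdot\}]\quad\text{in total variation.}
\end{equation}
By splitting $\chi$ into finitely many pieces, we may assume that it vanishes unless a fixed $B_\alpha$ is invertible. By dominated convergence, it suffices to work on one $\alpha$-slice. Let $w$ be $\chi$ times the conditional density on the slice, and write $R_n=g_n(\zeta)$ and $R=g(\zeta)$.

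Let $D_n$ be the set where $M_n$ and $B_{n,\alpha}$ are invertible. Then $\mathbf 1_{D_n}\to1$ $w$-a.e. Let $v_n$ be the density of the image of $w\mathbf 1_{D_n}$ under $g_n$, and let $v$ be that of $w$ under $g$. By \eqref{eq:cov} and Step 5,
\[
v_n(g_n(\zeta))\to v(g(\zeta))>0\quad\text{for $w$-a.e. }\zeta .
\]
For any continuous integrable $\tilde v\ge0$, dominated convergence gives
\[
\int(v_n-\tilde v)_+=\int_{D_n}\Big(1-\frac{\tilde v(g_n)}{v_n(g_n)}\Big)_+w
\ \longrightarrow\ \int\Big(1-\frac{\tilde v(g)}{v(g)}\Big)_+w=\int(v-\tilde v)_+ .
\]
Hence $\limsup_n\int(v_n-v)_+\le\|v-\tilde v\|_1$, which can be made arbitrarily small. Since $\int v_n\to\int v$, it follows that $v_n\to v$ in $L^1$. The mass outside $D_n$ tends to zero, so \eqref{eq:tv} holds.

Both $R_n$ and $R$ are functions of $(\xi,s)$. Taking $\chi=\Pb(W=a\mid\xi,s)$ for each value $a$ proves total-variation convergence of the law of $(W,R_n)$. Taking $W=(Y,Z)$ gives $\Gap(R_n)\to\Gap(R)=0$.
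\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:point} and the uniqueness in \eqref{eq:argmin} show that $R_{\lambda,f}$ exists, is unique and is deterministic. Write $R=R_{\lambda,f}$ and $u=2\lambda\,k*\nu$. Then
\begin{equation}\label{eq:c12}
\Pen(R)\le C/\lambda,\qquad \E[s\cdot u(R)]=2\lambda\Pen(R)\ge0 .
\end{equation}
Let $\nu^h$ be the translate of $\nu$ by $h$. Symmetry and translation invariance of the kernel give
\begin{equation}\label{eq:c3}
\E\big[s\cdot\{u(R+h)+u(R-h)-2u(R)\}\big]=-2\lambda\sum_j\En(\nu_j-\nu_j^h)\le0 .
\end{equation}
Thus (C1)--(C3) hold whenever $\lambda_n\to\infty$. Proposition~\ref{prop:crit} gives (ii) and the claims about $R_f^\star$. Part (i) follows by compactness of $\F$.

For (iii), comparison with exactly fair pairs gives $\Risk_{f_n}(R_n)\le\mathcal L_{\lambda_n}(R_n,f_n)\le\Risk^\star$. Now let $n\to\infty$ and use (ii).
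\end{proof}

\section{Proof of the sample result}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The empirical minimum is attained, by the compactness argument of Lemma~\ref{lem:point} and compactness of $\F$.

\emph{Validation is accurate.} Lemma~\ref{lem:point} and the assumption on $k$ give $\|\hat u_\lambda\|_\infty+\|D^2\hat u_\lambda\|_\infty\le C\lambda$. By \eqref{eq:growth}, $|\hat R_\lambda|\le C\sqrt\lambda$. All summands in the validation statistics are therefore bounded by $C\lambda\le Cn^{1/4}$.

Condition on the training sample and apply Hoeffding's inequality for means and $U$-statistics. Each estimate has error exceeding $n^{-1/8}$ with probability at most $2\exp(-n^{1/4}/C)$. By a union bound and Borel--Cantelli, almost surely all errors are eventually at most $n^{-1/8}$.

\emph{Every large fixed $\lambda$ is eventually accepted.} Almost surely, the empirical law of $(\xi_i,s_i-\bar s)$ converges weakly to the law of $(\xi,s)$. Fix such a sample path and fix $\lambda$. Any subsequence has a further subsequence along which $\hat f_\lambda\to f$ and the joint training laws converge to the law of some $(\xi,s,R)$.

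The training outputs have bounded second moments. Hence $\hat u_\lambda\to u=2\lambda\,k*\nu$ in $C^2_{\rm loc}$, where $\nu$ belongs to the limit law. Property \eqref{eq:argmin} is closed under these limits, so Lemma~\ref{lem:point} gives $R=R_{\lambda,f}$. Uniqueness in \eqref{eq:argmin} then gives $\hat R_\lambda\to R_{\lambda,f}$ for almost every input, with a uniform bound.

By \eqref{eq:c12} and \eqref{eq:c3}, the first three validation quantities have limits at most $C/\lambda$, $0$ and $0$. The fourth has upper limit at most $0$, because $\liminf\hat L_\lambda\ge\Risk_f(R_{\lambda,f})$. Thus every $\lambda$ with $C/\lambda<\lambda^{-1/2}$ is accepted for all large $n$. The selected weight therefore tends to infinity.

\emph{Conclusion.} For the selected weight, all four population quantities are at most $o(1)$. The first three give (C1)--(C3). Apply Proposition~\ref{prop:crit} along subsequences on which the heads converge. It shows that $\Gap(\hat R)\to0$ and $\liminf\Risk_{\hat f}(\hat R)\ge\Risk^\star$.

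For the upper bound, fix $f\in\F$ and use $(R_f^\star,f)$ as a competitor in training. Write $r_i$ for its outputs on the training sample. Regard $\En$ as a squared Hilbert norm on measures of mass zero. The square root of the competitor's empirical penalty is almost surely at most
\[
\Big\|\frac1n\sum_is_i(\delta_{r_i}-\delta_0)\Big\|+O(|\bar s|),
\]
where $\delta_r$ now denotes a point mass. The summands are independent and centered. They have finite fourth moments, since $\En(\delta_r-\delta_0)\le C|r|$.

Both the displayed norm and $|\bar s|$ thus have fourth moments of order $n^{-2}$. By Markov's inequality and Borel--Cantelli, the empirical penalty is $o(n^{-1/4})$ almost surely. Consequently
\[
\limsup_n\ \max_{\lambda\le n^{1/4}}\hat L_\lambda\le\Risk_f(R_f^\star).
\]
Apply this to a sequence of heads whose optimal fair risks approach $\Risk^\star$. The fourth validation condition then gives $\limsup\Risk_{\hat f}(\hat R)\le\Risk^\star$.
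\end{proof}

\section{Proofs of the counterexamples}

For binary $Z$, changing $\phi$ only rescales $\lambda$, so we may normalize it freely.

\begin{proof}[Proof of Proposition~\ref{prop:spare}]
Take $\phi=\mathbf 1\{Z=1\}/\Pb(Z=1)-\mathbf 1\{Z=0\}/\Pb(Z=0)$. Then $\nu$ is the difference of the two group laws, and $\Gap(X)=\E s_+$.

The proof of Lemma~\ref{lem:point} applies on $\R^p\times[-1,1]$. Thus $(R,R_0)$ minimizes $c_f(\xi,r)+s\,u(r,r_0)$. If $\nu=0$, then $u=0$ and the unconstrained minimizer of $\Risk_f$ is exactly fair, contrary to the hypothesis. Hence $\int u\,d\nu>0$, and $u$ is not identically zero.

The function $u$ is real analytic on $\R^{p+1}$ and vanishes at infinity. Its derivative in $r_0$ is therefore a nonzero analytic function, whose zero set is Lebesgue null. It follows that
\[
E=\{r:\ u(r,\cdot)\text{ is constant on }[-1,1]\}
\]
is null in $\R^p$.

Define $\psi$ by taking the supremum over both $r$ and $r_0$. It is convex, and $f(R)=\nabla_\xi\psi$ almost surely. The proof of \eqref{eq:pointcurv}, with $R_0$ held fixed, shows that $\tr M^{-1}<\infty$ almost surely, because $u$ is smooth. By Lemma~\ref{lem:jac}(iii), $R\notin E$ almost surely.

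When $s>0$, the coordinate $R_0$ minimizes $u(R,\cdot)$ on $[-1,1]$. When $s<0$, it maximizes this function. Let $H$ be the set of $(r,r_0)$ with $r\notin E$ and $r_0$ a minimizer of $u(r,\cdot)$. Almost surely, $H$ contains the outputs with $s>0$ and none of those with $s<0$. Thus $\nu(H)=\E s_+=\Gap(X)$. The reverse inequality holds for every encoder.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spheres}]
Take $\phi=Z$. In $\R^3$, the mean distance from a point of norm $t$ to the uniform measure on the sphere of radius $b$ is
\[
h_b(t)=b+\frac{t^2}{3b}\quad(t\le b),\qquad h_b(t)=t+\frac{b^2}{3t}\quad(t\ge b).
\]
The Hessian of this radial function has eigenvalues $h_b''(t)$ and $h_b'(t)/t$. Direct differentiation shows that both are $\frac43$-Lipschitz in $b\ge1$, uniformly in $t$.

For $\theta\in[0,1]$, set
\[
b_+=\tfrac65-\tfrac\lambda3(1-\theta^2),\qquad b_-=1+\tfrac{2\lambda}3(1-\theta).
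\]
The function $b_--\theta b_+$ is positive at $\theta=0$ and negative at $\theta=1$. Choose a root $\theta\in(0,1)$. Then $1<b_-<b_+<\frac65$. In particular $\frac{2\lambda}3(1-\theta)<\frac15$, and so
\[
\lambda(b_+-b_-)=\lambda(1-\theta)b_+<\tfrac9{25}.
\]

Let $R=b_\pm T/|T|$ when $Z=\pm1$. Its potential is the radial function $u=\lambda(h_{b_-}-h_{b_+})$, and $\|D^2u\|\le\frac43\cdot\frac9{25}<\frac12$. Its radial derivative satisfies
\[
u'(b_+)=\tfrac\lambda3(1-\theta^2),\qquad u'(b_-)=\tfrac{2\lambda}3(1-\theta).
\]
Therefore $T=R+Z\nabla u(R)$. This says that $R$ is the stationary point of the strictly convex function $\frac12|r-T|^2+Zu(r)$. By Lemma~\ref{lem:point}, $R$ is the unique minimizer of the objective. Since $b_-\ne b_+$, the norm $|R|$ determines $Z$. This proves (i).

For (ii), replace the two spherical laws of $R$ by smooth radial densities on disjoint thin shells around the radii $b_\pm$. For sufficiently thin shells, the new potential $\tilde u$ is smooth and satisfies $\|D^2\tilde u\|\le\frac12$. Define $T=R+Z\nabla\tilde u(R)$.

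The maps $r\mapsto r\pm\nabla\tilde u(r)$ are smooth diffeomorphisms. Hence $T$ has a smooth, compactly supported density in each group, and $R$ is a function of $(T,Z)$. By Lemma~\ref{lem:point}, $R$ is again the unique minimizer, and $|R|$ again determines $Z$.
\end{proof}

\end{document}
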